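# Calibrating Quantile Bayesian Risk MDPs: A Harmonic-Mean Law in Place of the Union Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantile Bayesian risk-aware Markov decision process (BR-MDP) takes a posterior $\beta$-quantile in every Bellman backup. We ask how small $\beta$ must be for the resulting value to bound the true return from below with posterior probability $1-\alpha$. Existing guarantees require $1/\beta\approx S/\alpha$, where $S$ is the number of states. For independent log-concave transition posteriors, we prove that the bound fails with probability at most $1/(1/\beta-\log(S/\beta)-5)$, whatever the discount factor, the data and the transition graph. A cycle whose return is a harmonic mean of uniform variables shows that the resulting rule $1/\beta\approx1/\alpha+\log(S/\alpha)$ is essentially optimal. Under the fully supported uniform Dirichlet prior, $S$ disappears altogether and the answer is $1/\beta=1/\alpha+\Theta(\log(1/\alpha))$. If Dirichlet parameters as small as $b<1$ are allowed, the answer has order $S^{1-b}/\alpha$.

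## 1 Introduction

In Bayesian reinforcement learning, the return of a policy is random under the posterior. Its lower $\alpha$-quantile is a natural performance guarantee, but it has no Bellman equation and is hard to optimize (Delage and Mannor 2010). The quantile BR-MDP of Song, Wang, and Zhou (2026) applies a quantile at every transition instead, and can be solved by value iteration.

The two quantities are linked by Proposition 1 of that paper: the nested value at level $1-(1-\alpha)^{1/S}\approx\alpha/S$ is a lower bound with posterior probability $1-\alpha$. With a million states, a 95% guarantee therefore needs backups at level $5\times10^{-8}$. Such backups are very conservative and expensive to estimate by sampling. This raises the question of *what confidence a nested quantile actually carries*.

The known proof requires that no transition row be worse than its quantile. The return, however, depends only on an occupancy-weighted average of the rows' errors, so most of this requirement might be unnecessary. The difficulty is that the weights depend on the same rows. An unfavorable row can trap the process and so increase its own weight.

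We determine how much this feedback can cost. Our contributions are the following.

1. For independent log-concave rows, we replace the multiplicative correction $S$ to $1/\alpha$ by an additive logarithmic one, with explicit constants. A matching example determines the best $1/\beta$ up to an additive constant whenever $\log(1/\alpha)\le S\le e^{1/\alpha}$.

2. In the Dirichlet model of Song et al. (2026), we show that the nested $\beta$-quantile fails with probability at most $\beta+O(\beta^2\log(1/\beta))$, uniformly in all problem parameters. To first order, no correction is needed.

3. For Dirichlet rows with arbitrary known supports, we find a phase transition in the smallest parameter $b$. The correction is independent of $S$ for $b>1$, logarithmic for $b=1$, and polynomial for $b<1$. The previously known level is recovered exactly as $b\downarrow0$.

### 1.1 Related Work

The closest results are Proposition 1 of Song et al. (2026) and Proposition 3.2 of Lobo et al. (2023). The latter uses the same operator at level $\alpha/S$, without assuming independent rows. Both results hold at all states simultaneously. Lobo et al. note that this is more than the percentile criterion requires, but retain the factor $S$. Credible-region methods use level $\alpha/(SA)$ for $A$ actions (Behzadian et al. 2021). We know of no earlier finite-sample guarantee for the quantile operator that avoids the factor $S$. Variance propagation avoids a union bound in acyclic models (O'Donoghue et al. 2018), and Benyamine et al. (2026) show that the static quantile admits no exact dynamic program.

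Our extremal example leads to the harmonic mean $p$-value of Wilson (2019). Its threshold is known to need a logarithmic correction, both under independence (Wilson 2019, Chen et al. 2024) and under arbitrary dependence (Vovk and Wang 2020). Those results concern fixed weights, whereas our upper bounds must handle weights that depend on the variables being averaged. The role of small exit weights in trapping is familiar from random walks in Dirichlet environments (Tournier 2009).

The proofs use the localization method of Lovász and Simonovits (1993), in the form due to Fradelizi and Guédon (2004). They also use size-bias and integration-by-parts identities of the kind found in Stein's method (Goldstein and Rinott 1996).

## 2 Calibration of Quantile BR-MDPs

### 2.1 Nested and Posterior Quantile Values

**Model.** Consider a discounted MDP with $S$ states, discount factor $\gamma\in(0,1)$, and known rewards $r(s,a,s')\in[0,1]$. Fix a posterior over transition kernels and a stationary deterministic policy. The policy may depend on the posterior, so it may be the optimal BR-MDP policy. Suppressing the action, write $P_s$ for the random transition row at $s$, $r_s$ for the vector of transition rewards, and $V_P$ for the value function under $P$. All probabilities are posterior probabilities, and logarithms are natural.

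**Nested value and miscoverage.** Let $\rho^\beta$ denote the left $\beta$-quantile. The nested value $V_\beta$ is the unique solution of
$$V_\beta(s)=\rho^\beta\big(P_s^\top(r_s+\gamma V_\beta)\big).$$
For an initial distribution $\mu$, define the *miscoverage*
$$\operatorname{err}(\beta):=\mathbb P\big(\mu^\top V_P<\mu^\top V_\beta\big).$$
It is nondecreasing in $\beta$. When $\mu$ is a point mass at $s$, the inequality $\operatorname{err}(\beta)\le\alpha$ says that $V_\beta(s)$ is at most the posterior $\alpha$-quantile value $V^{\pi,\mathrm q}_{\phi,\alpha}(s)$ of Song et al. (2026).

**Assumption 1.** The rows $P_s$ are independent, and one of the following holds.

- (i) Each row has a log-concave law on the simplex, possibly of lower dimension.
- (ii) Each row is Dirichlet on all $S$ states, with every parameter at least $1$.
- (iii) Each row is Dirichlet on a known set of successors, with every parameter at least $b>0$.

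Case (ii) covers the uniform prior updated with any data. Case (i) contains case (ii), case (iii) with $b\ge1$, and these posteriors conditioned on convex constraints on each row.

### 2.2 Finite-sample Bounds on Miscoverage

**Theorem 1 (Log-concave posteriors).** *Under Assumption 1(i),*
$$\operatorname{err}(\beta)\le\frac{1}{1/\beta-\log(S/\beta)-5}$$
*whenever the denominator is positive.*

Appendix EC.3 contains the proof. For small $\beta$, the miscoverage is at most about $\beta$ until $S$ becomes exponentially large in $1/\beta$. For the standard Dirichlet model, even this dependence on $S$ is absent.

**Theorem 2 (Dimension-free calibration).** *Under Assumption 1(ii), there is an absolute constant $C$ such that*
$$\operatorname{err}(\beta)\le\beta+C\beta^2\log(1/\beta),\qquad 0<\beta\le1/2 .$$
*The same holds under Assumption 1(iii) with $b>1$, with $C$ depending only on $b$.*

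Dirichlet laws with parameters below one are not log-concave, and they obey a different bound.

**Theorem 3 (Small Dirichlet parameters).** *Under Assumption 1(iii) with $b<1$, we have $\operatorname{err}(\beta)\le C_b\,\beta S^{1-b}$, where $C_b$ depends only on $b$.*

These two theorems are proved in Appendices EC.4 and EC.5.

### 2.3 Sharpness

A single family of examples matches all three bounds.

**Example 1 (A sticky cycle).** Arrange $S\ge2$ states on a cycle. From $s$, the process advances with probability $p_s$ and earns $1$. Otherwise it stays and earns $0$. The $p_s$ are independent $\mathrm{Beta}(b,1)$ variables, so $p_s=U_s^{1/b}$ with $U_s$ uniform on $(0,1)$.

**Proposition 1.** *In Example 1,*
$$\lim_{\gamma\uparrow1}\operatorname{err}(\beta)=\mathbb P\Big(\frac1S\sum_sU_s^{-1/b}>\beta^{-1/b}\Big)\ \ge\ 1-(1-\beta S^{-b})^S.$$
*If $b=1$, $\alpha\le1/10$, and $1/\beta\le1/\alpha+(1-1/S)\log(S/\alpha)-6$, then this limit exceeds $\alpha$.*

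For $b=1$, the limit is the probability that the harmonic mean of $S$ independent uniform variables is below $\beta$. With $S=2$ and $b=1$, the example is the uniform Dirichlet prior before any data arrive.

For a class of posteriors, let $\beta^*$ be the supremum of the levels for which $\operatorname{err}(\beta)\le\alpha$ throughout the class, for all rewards, discount factors and initial distributions.

**Corollary 1 (Optimal quantile level).** *Let $\alpha\le1/10$ and $S\ge2$.*

*(a) For log-concave rows, and also for Dirichlet rows with $b=1$,*
$$\frac1\alpha+\Big(1-\frac1S\Big)\log\frac S\alpha-6\ \le\ \frac1{\beta^*}\ \le\ \frac1\alpha+\log\frac S\alpha+\log(1+\alpha\log S)+6 .$$
*In particular, $|1/\beta^*-1/\alpha-\log(S/\alpha)|\le8$ when $\log(1/\alpha)\le S\le e^{1/\alpha}$.*

*(b) For the class in Assumption 1(ii), taken over all $S$ at once,*
$$\frac1\alpha+\frac12\log\frac1\alpha-6\ \le\ \frac1{\beta^*}\ \le\ \frac1\alpha+C\log\frac1\alpha .$$

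*(c) For Dirichlet rows with $b>1$, we have $1/\alpha\le1/\beta^*\le1/\alpha+C_b\log(1/\alpha)$.*

*(d) For Dirichlet rows with $b<1$, we have $1/\beta^*=\Theta_b(S^{1-b}/\alpha)$. Moreover, $\beta^*\le S^b\big(1-(1-\alpha)^{1/S}\big)$.*

Both results are proved in Appendix EC.6. Letting $b\downarrow0$ in (d) shows that the level of Song et al. (2026) cannot be improved if arbitrarily small parameters are allowed. On a known sparse graph, the choice of prior therefore matters greatly: the uniform prior costs an additive $\log S$, while the Jeffreys-type condition $b=1/2$ permits a cost of a factor $\sqrt S$.

## 3 Miscoverage Analysis

This section reduces Theorems 1 and 2 to a tail bound for a weighted mean of heavy-tailed variables. Define the linear residuals and the occupancy vector
$$\xi_s(p):=\sum_xp(x)\big[V_\beta(s)-r_s(x)-\gamma V_\beta(x)\big],\qquad d^\top:=(1-\gamma)\mu^\top(I-\gamma P)^{-1}.$$
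The vector of residuals $(\xi_s(P_s))_s$ equals $(I-\gamma P)(V_\beta-V_P)$. Hence
$$\operatorname{err}(\beta)=\mathbb P\Big(\sum_sd_s\,\xi_s(P_s)>0\Big).\tag{1}$$

Under Assumption 1, each $\xi_s(P_s)$ is either constant or has a density. By the definition of $V_\beta$, it is zero in the first case. In the second case it is positive with probability exactly $\beta$, and we call $s$ *active*.

In proving upper bounds we make two reductions. We assume that at least two states are active, since otherwise $\operatorname{err}(\beta)\le\beta$. We also assume that every coordinate of $\mu$ is positive. The inequality in (1) is strict, so general $\mu$ follows by approximation and Fatou's lemma.

The first lemma limits the effect of a row on its own weight. Let $Q:=\gamma P+(1-\gamma)\mathbf 1\mu^\top$.

**Lemma 1 (Dependence on one row).** *Fix $s$ and numbers $c_x\ge0$, $x\ne s$. Let $h(s)=0$ and $h(x)=c_x+\sum_yQ_{xy}h(y)$ for $x\neq s$. Then*
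$$\sum_{x\ne s}\frac{d_xc_x}{d_s}=\ell_s(P_s),\qquad\ell_s(p):=\sum_xp(x)\big[\gamma h(x)+(1-\gamma)\mu^\top h\big].$$
*The coefficients of $\ell_s$ are nonnegative and depend only on $(P_x,c_x)_{x\ne s}$. They are all positive if some $c_x>0$.*

The second lemma represents a log-concave row as a mixture of one-parameter rows resembling those of Example 1. Set
$$t:=1/\beta-1 .$$
Call $z\ge0$ *standard* if $\mathbb P(z>x)=1/(1+x)$ for $x\ge0$, and write $|\cdot|$ for the $\ell_1$ norm.

**Lemma 2 (Localization).** *Let $\nu$ be a log-concave law on the simplex, and let $\xi$ be linear with $\nu(\xi>0)=\beta$. There are a random pair $v,w\in\mathbb R_+^S$ and an independent standard variable $z$ such that*
$$\frac{v+zw}{|v+zw|}\sim\nu,\qquad\xi(w)>0,\qquad\xi(v+zw)=\xi(w)(z-t).$$

The lemmas are proved in Appendices EC.1 and EC.2. Under Assumption 1(i), apply Lemma 2 independently to each active row. Then
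$$\xi_s(P_s)=c_s(z_s-t),\qquad c_s:=\frac{\xi_s(w_s)}{|v_s+z_sw_s|}.$$
Put $c_s=0$ for inactive states. With sums over active states, define
$$u_s:=\frac{d_sc_s}{\sum_xd_xc_x},\qquad Z:=\sum_su_sz_s.$$
By (1), $\operatorname{err}(\beta)=\mathbb P(Z>t)$.

The $z_s$ are independent and have infinite mean, and every weight depends on all of them. The next proposition shows that this dependence costs little.

**Proposition 2 (Tail of the weighted mean).** *Let $t\ge1$. Take either $\lambda=1+\log(St)$ and $R=0$, or, for any $M>0$,*
$$\lambda=\log(1+M),\qquad R=R_M:=\sum_s\mathbb E\big[\min(u_sz_s,t)\,\mathbf 1\{z_s>M\}\big].$$
*If $t-\lambda>3$, then*
$$\mathbb P(Z\ge t)\le\frac{1+R}{t-\lambda-3}.$$

The first choice gives Theorem 1. For Theorem 2, we show that $R_M$ is small for some $M$ that is polynomial in $t$ and independent of $S$.

## 4 Implications for Robustness and Exploration

**Certified levels.** The table lists sufficient values of $1/\beta$ for a 95% guarantee.

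| $S$ | Song et al. (2026) | Theorem 1 |
|---|---|---|
| $16$ | $313$ | $32$ |
| $10^3$ | $1.95\times10^4$ | $36$ |
| $10^6$ | $1.95\times10^7$ | $43$ |

By Theorem 1 of Song et al. (2026), the asymptotic pessimistic bias is proportional to $|\Phi^{-1}(\beta)|$, where $\Phi$ is the standard normal distribution function. In the last row this factor falls from about $5.3$ to about $2.0$.

**Online learning.** The algorithm AQ-BRMDP of that paper chooses its policy from the current posterior. Theorem 2 therefore applies at the start of each pseudo-episode. The nested $\underline\alpha$-quantile values that define its robust regret are posterior lower bounds on the corresponding policies' returns, each failing with probability at most $\underline\alpha+O(\underline\alpha^2\log(1/\underline\alpha))$.

**Where the union bound remains necessary.** Our results concern one policy and one initial distribution, and both restrictions are needed. Place $n$ states on a line, with a known move from each to the next. Give each state a gamble that leads to a rewarding absorbing state with uniform probability $p_s$, and to a worthless one otherwise.

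For the policy that always gambles, $V_P\ge V_\beta$ holds at all states with probability only $(1-\beta)^n$. Also, as $\gamma\uparrow1$, the normalized optimal value at the first state tends to $\max_sp_s$, while its nested $(1-\beta)$-quantile counterpart tends to $1-\beta$. Optimism about the optimal value thus fails with limiting probability $1-(1-\beta)^n$. For log-concave posteriors, certifying optimism costs a factor of order $S$, whereas certifying robustness does not.

## 5 Conclusions

For log-concave posteriors, a nested quantile carries nearly its nominal confidence, and the worst-case loss is essentially that of a harmonic mean of independent uniform variables. The dependence on the number of states disappears under the fully supported uniform prior and becomes polynomial for Dirichlet parameters below one.

We have not proved that Example 1 is exactly extremal among log-concave models for every $S$ and $\beta$, although we conjecture that it is. The constants in Theorems 2 and 3 have not been optimized, so Theorem 1 is the bound intended for numerical use.

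# Appendix: Proofs

## EC.1 Proof of Lemma 1

The matrix $Q$ has positive entries and $d^\top Q=d^\top$. Hence $d_x/d_s$ is the expected number of visits to $x$ during one excursion of the $Q$-chain from $s$.

The number $h(x)$ is the expected sum of $c$ collected from $x$ before hitting $s$. It is nonnegative, at least $c_x$, and does not depend on row $s$. Conditioning on the first step of the excursion gives
$$\sum_{x\ne s}d_xc_x/d_s=\sum_xQ_{sx}h(x)=\ell_s(P_s).$$
If some $c_x>0$, then $\mu^\top h>0$, so all coefficients are positive. ∎

## EC.2 Proof of Lemma 2

We use the following result. It is the theorem of Fradelizi and Guédon (2004) with concavity parameter $-1$, combined with the Krein–Milman theorem; see also Theorem 3.1 of Bobkov and Melbourne (2014).

> Let $f$ be continuous on a compact convex set $K$. Every $(-1)$-concave probability measure on $K$ with $\int f\ge0$ lies in the weakly closed convex hull of the probability measures that satisfy $\int f\ge0$ and are either point masses or supported on a segment of $K$ with density $l^{-2}$, where $l$ is affine and nonnegative.

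Every log-concave measure is $(-1)$-concave, so the result applies to $\nu$.

Let $\mathcal K=\{(v,w)\in\mathbb R_+^S\times\mathbb R_+^S:|v|+|w|=1\}$. Let $\nu_{v,w}$ be the law of $(v+zw)/|v+zw|$ for standard $z$. This law is weakly continuous in $(v,w)$ on the compact set $\mathcal K$.

If $v,w$ are linearly dependent, then $\nu_{v,w}$ is a point mass. Otherwise, the position $\theta=z|w|/(|v|+z|w|)$ on the segment from $v/|v|$ to $w/|w|$ has density
$$\frac{|v||w|}{\big((1-\theta)|w|+\theta|v|\big)^2}.$$
An integrable density $l^{-2}$ must have $l>0$ at both endpoints. Thus every measure in the quoted result has the form $\nu_{v,w}$.

Take $f_n=\beta-\min(1,n\xi_+)$, so that $\int f_n\,d\nu\ge0$. The sets $\mathcal K_n=\{(v,w):\int f_n\,d\nu_{v,w}\ge0\}$ are compact and decreasing. The mixtures of $\nu_{v,w}$ over $\mathcal K_n$ form a compact convex set. Hence $\nu=\int\nu_{v,w}\,d\Lambda_n$ for some probability measure $\Lambda_n$ on $\mathcal K_n$.

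A weak limit point $\Lambda$ also represents $\nu$, and it is supported on $\bigcap_n\mathcal K_n$. On this set $\nu_{v,w}(\xi>0)\le\beta$. The average of these probabilities is $\beta$, so equality holds $\Lambda$-almost surely.

Consequently, the affine function $z\mapsto\xi(v)+z\xi(w)$ is positive exactly on $\{z>t\}$ or exactly on $\{z<1/t\}$. In the second case, exchange $v$ and $w$. This preserves $\nu_{v,w}$, because $1/z$ is also standard. We then have $\xi(w)>0$ and $\xi(v)=-t\,\xi(w)$. ∎

## EC.3 Proofs of Proposition 2 and Theorem 1

For $4\le\tau\le t$, put $\kappa=\tau/(\tau-2)$ and $f(q)=1/(q+\sqrt q)$. Define
$$g(x)=\begin{cases}\min\Big\{1,\ \dfrac{f((t-x)/\tau)}{\tau-2}\Big\},&0\le x<t,\\[2mm]\dfrac{\tau}{\tau+x-t},&x\ge t,\end{cases}$$
$$\Psi(x)=(x-t+\tau)g(x)+\kappa-(\tau-2+\kappa)\mathbf 1\{x\ge t\}.$$
The function $g$ is nondecreasing on $[0,t]$ and decreasing afterward. It satisfies $g(x)\le\min(1,t/x)$.

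**Lemma 3 (Test function).** *Let $x,y\ge0$ and $x_\theta=(1-\theta)x+\theta y$. Let $\omega$ be a measure on $(0,1)$ with $d\omega\le d\theta/\theta$ and $L:=\omega\{\theta:\theta y\le t\}<\infty$. Then*
$$I:=\int g(x_\theta)\,d\omega(\theta)\le Lg(x)+\Psi(x).$$

*Proof.* We use the bound $g(x_\theta)\le t/(\theta y)$. We also use the substitution $\zeta=x_\theta$, under which $d\theta/\theta$ becomes $d\zeta/|\zeta-x|$.

*Case 1: $x<t$ and $g(x)=1$.* Here $f((t-x)/\tau)\ge2$, so $t-x<\tau$ and $\Psi(x)\ge1$. Also $I\le L+\int_t^\infty t\zeta^{-2}d\zeta=L+1$.

*Case 2: $x<t$ and $g(x)<1$.* Put $\varrho=(t-x)/\tau$. Since $(1-\varrho)f(\varrho)=\varrho^{-1/2}-1$, we have $\Psi(x)=\kappa\varrho^{-1/2}$.

If $y\le x$, then $I\le Lg(x)$ by monotonicity. If $y>x$, note that $x_\theta\le t$ implies $\theta y\le t$. Therefore
$$I-Lg(x)\le\int_x^t\frac{g(\zeta)-g(x)}{\zeta-x}\,d\zeta+\int_t^\infty\frac{g(\zeta)}{\zeta-x}\,d\zeta .$$
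For $0<q<\varrho$,
$$\frac{f(q)-f(\varrho)}{\varrho-q}=f(q)f(\varrho)\Big(1+\frac1{\sqrt\varrho+\sqrt q}\Big)\le\frac{f(q)}{\varrho}\le\frac1{\varrho\sqrt q}.$$
Substituting $\zeta=t-\tau q$, the first integral is thus at most $2\varrho^{-1/2}/(\tau-2)=(\kappa-1)\varrho^{-1/2}$. The second equals
$$\int_0^\infty\frac{dq}{(1+q)(\varrho+q)}\le\int_0^\infty\frac{dq}{(\sqrt\varrho+q)^2}=\varrho^{-1/2}.$$
The two bounds add up to $\Psi(x)$.

*Case 3: $x\ge t$.* Here $\Psi(x)=2$. Put $n=1/g(x)\ge1$, so that $x=t+\tau(n-1)$, and write $g=\min(g,1/n)+(g-1/n)_+$.

The first part contributes at most
$$\frac Ln+\int_t^\infty\min\Big(\frac1n,\frac t\zeta\Big)\frac{d\zeta}\zeta=\frac Ln+\frac{1+\log n}n .$$
The second part vanishes unless $y<x$ and $n>1$. In that case it contributes at most $\int_0^x(g(\zeta)-1/n)_+(x-\zeta)^{-1}d\zeta$.

On $[t,x]$ the integrand is $g(\zeta)/(n\tau)$, whose integral is $(\log n)/n$. On $[0,t]$, the inequality $(g-1/n)_+\le(1-1/n)g$ bounds the integral by
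$$\frac{n-1}{n(\tau-2)}\int_0^\infty\frac{dq}{\sqrt q\,(q+n-1)}=\frac{\pi\sqrt{n-1}}{n(\tau-2)}\le\frac\pi4 .$$
Finally, $(1+2\log n)/n+\pi/4\le2e^{-1/2}+\pi/4<2$. ∎

*Proof of Proposition 2.* Let $\tau=t-\lambda$. The claim is trivial if $\tau<4$, so assume $\tau\ge4$. For the first choice of $(\lambda,R)$, put $M=\infty$.

Fix an active state $s$, and condition on all variables except $z=z_s$. Apply Lemma 1 to $(c_x)$ and to $(c_xz_x)$, and multiply numerators and denominators by $|v_s+zw_s|/\xi_s(w_s)$. As functions of $z$, the weight $u_s$ and the mean $Z$ become
$$u(z)=\frac1{A+Bz},\qquad Z(z)=\frac{z+A'+B'z}{A+Bz},$$
where $A\ge1$, $B>0$ and $A',B'\ge0$. Put $y=Z(\infty)=(1+B')/B$. Then $B\ge1/y$, and $Z(z)-y$ is a constant multiple of $u(z)$.

A standard variable $z'$ satisfies $\mathbb P(z'<z)=z/(1+z)$. Hence, for every function $F\ge0$,
$$\mathbb E[z'F(z')]=\mathbb E\int_{z'}^\infty F(z)\frac{dz}{1+z}.\tag{EC.1}$$
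We apply this with $F(z)=u(z)g(Z(z))\mathbf 1\{z\le M\}$.

For fixed $z'$, write $u'=u(z')$ and $\Delta=z-z'$, and substitute $\theta=1-u(z)/u'$. Then
$$Z(z)=(1-\theta)Z(z')+\theta y,\qquad\Delta=\frac{\theta}{(1-\theta)Bu'},\qquad u(z)\frac{dz}{\Delta}=u'\frac{d\theta}\theta .$$
The inner integral in (EC.1) therefore equals $u'\int g\big((1-\theta)Z(z')+\theta y\big)\,d\omega$, where
$$d\omega=\mathbf 1\{z\le M\}\frac{\Delta}{1+z}\,\frac{d\theta}\theta\le\frac{d\theta}\theta .$$

We bound $L=\omega\{\theta y\le t\}$ in two ways. Since $u(z)\le u'$, the total mass of $\omega$ is at most $\log(1+M)$. Also, $\Delta/(1+z)\le\Delta/(1+\Delta)$ and $B\ge1/y$ give
$$\frac{d\omega}{d\theta}\le\frac{y}{\theta y+(1-\theta)u'}.$$
If $y\le u'$, this density is at most $1$. Otherwise its denominator is at least $\max(\theta y,u')$. In both cases
$$L\le\int_0^t\frac{d\zeta}{\max(\zeta,u')}=1+\log(t/u').$$

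Set $L_s=\min\{1+\log(t/u_s),\ \log(1+M)\}$. Lemma 3 and (EC.1) yield
$$\mathbb E\big[u_sz_s\,g(Z)\mathbf 1\{z_s\le M\}\big]\le\mathbb E\big[u_s\big(L_sg(Z)+\Psi(Z)\big)\big].$$

Now sum over $s$. We have $\sum_su_sL_s\le\lambda$; for the first choice of $\lambda$ this follows from $\sum_su_s\log(1/u_s)\le\log S$. Since $u_sz_sg(Z)\le\min(u_sz_s,t)$, the terms with $z_s>M$ contribute at most $R$. Thus
$$\mathbb E[Zg(Z)]-R\le\mathbb E[\lambda g(Z)+\Psi(Z)]=\mathbb E[Zg(Z)]+\kappa-(\tau-2+\kappa)\,\mathbb P(Z\ge t).$$
The expectation $\mathbb E[Zg(Z)]$ is at most $t$, so it cancels. We obtain
$$\mathbb P(Z\ge t)\le\frac{\kappa(1+R)}{\tau-2+\kappa}=\frac{1+R}{\tau-3+4/\tau}\le\frac{1+R}{\tau-3}.\qquad∎$$

*Proof of Theorem 1.* If the denominator in the theorem is positive, then $t>4$. With $\lambda=1+\log(St)$,
$$t-\lambda-3=1/\beta-\log(St)-5\ge1/\beta-\log(S/\beta)-5.$$
Apply Proposition 2 with $R=0$. ∎

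## EC.4 Proof of Theorem 2

We first record facts that are also used in Appendix EC.5. Multiply a Dirichlet row with parameters $\phi_x\ge b_0$ by an independent $\mathrm{Gamma}(\sum_x\phi_x)$ variable. This gives a vector $G$ of independent $\mathrm{Gamma}(\phi_x)$ variables and leaves ratios of linear forms unchanged.

If $X=\sum_xa_xG_x$ and $\sigma=\|X\|_2>0$, then
$$\max_x|a_x|\le\sigma/\sqrt{b_0},\qquad\|X\|_p\le C_{p,b_0}\,\sigma,\qquad\mathbb P(|X|\ge\sigma/2)\ge\delta_0,\tag{EC.2}$$
where $\delta_0>0$ depends only on $b_0$. The first bound follows from $\operatorname{Var}X=\sum_x\phi_xa_x^2$. The second follows because the $j$th cumulant, $(j-1)!\sum_x\phi_xa_x^j$, is $O_{j,b_0}(\sigma^j)$. The third is the Paley–Zygmund inequality for $X^2$.

Put $\chi=3/2$ under Assumption 1(ii), and $\chi=b$ under Assumption 1(iii). Constants below depend only on $\chi$. In case (ii) we may assume $S\ge3$, since Theorem 1 covers $S\le2$.

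**Step 1: removing a dominant coefficient.** For each active $s$, we construct a form $\tilde\ell_s(p)=\sum_xk_xp(x)$ with $k_x\ge0$, determined by the variables of the other states. Writing $\tilde u_s:=c_s/(c_s+\tilde\ell_s(P_s))$, it will satisfy
$$u_s\le\tilde u_s,\qquad\sum_s\tilde u_s\le3,\qquad\chi\max_xk_x\le\sum_x\phi_xk_x.\tag{EC.3}$$
Here $x$ ranges over the successors of $s$, and $\phi$ is the parameter of row $s$.

In case (iii), the form $\ell_s$ of Lemma 1 already has these properties.

In case (ii), let $e_x=c_x/(1-Q_{xx})$. Let $e^{(s)}$ be the second largest of $(e_x)_{x\ne s}$, counted with multiplicity. Define $\tilde\ell_s$ by applying Lemma 1 to the numbers $(1-Q_{xx})\min(e_x,e^{(s)})$. These are at most $c_x$, so $u_s\le\tilde u_s$.

The corresponding function $h$ satisfies
$$h(x)=\min(e_x,e^{(s)})+\sum_{y\ne x}\frac{Q_{xy}}{1-Q_{xx}}h(y),\qquad x\ne s.$$
Its two largest values therefore satisfy $h_{(2)}\ge e^{(s)}$ and $h_{(1)}\le e^{(s)}+h_{(2)}\le2h_{(2)}$. Since $k$ is $\gamma h$ plus a nonnegative constant, $k_{(1)}\le2k_{(2)}$. Full support now gives $\sum_x\phi_xk_x\ge k_{(1)}+k_{(2)}\ge\frac32k_{(1)}$.

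To bound the sum, set aside two states with the largest values of $e_x$. They contribute at most $2$. For every other $s$, the number $e^{(s)}$ is the overall second largest value $e_{(2)}$, and $e_s\le e_{(2)}$. For these states,
$$\tilde u_s=\frac{d_sc^*_s}{\sum_xd_xc^*_x},\qquad c_x^*:=(1-Q_{xx})\min(e_x,e_{(2)}).$$
They contribute at most $1$ in total, which proves (EC.3).

**Step 2: bounding $R_M$.** Let $t\ge2$ and $M\ge2t$. Fix an active $s$ and condition on the variables of all other states. Put $q=(1+\chi)/2$, and define $\eta>0$ by $1/q+2\eta=1$. We claim that, conditionally,
$$\mathbb E\big[\min(u_sz_s,t)\mathbf 1\{z_s>M\}\big]\le Ct(1+M)^{-\eta}\,\mathbb E\tilde u_s.\tag{EC.4}$$

If $\tilde\ell_s(P_s)\equiv0$, then $\tilde u_s=1$ and the claim is immediate. Otherwise, let $X$ and $Y$ be $\xi_s(G)$ and $\tilde\ell_s(G)$ divided by the common constant that makes $\mathbb EY=1$. Put $\sigma=\|X\|_2$.

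By (EC.3), all coefficients of $Y$ are at most $1/\chi$. Concavity of $k\mapsto\log(1+\theta k)$ then gives $\mathbb Ee^{-\theta Y}\le(1+\theta/\chi)^{-\chi}$. Since $q<\chi$,
$$\mathbb EY^{-q}=\frac1{\Gamma(q)}\int_0^\infty\theta^{q-1}\,\mathbb Ee^{-\theta Y}d\theta\le C.$$

On $\{z_s>M\}$ we have $c_sz_s\le2\xi_s(P_s)$, so $u_sz_s\le2|X|/Y$. This event has probability $1/(1+M)$. Hölder's inequality with exponents $1/\eta,\ q,\ 1/\eta$, together with (EC.2) and the trivial bound $t/(1+M)$, shows that the left side of (EC.4) is at most $C\min(\sigma,t)(1+M)^{-\eta}$.

For the right side, let $K=4/\delta_0$. By (EC.2) and Markov's inequality, the event $\{|X|\ge\sigma/2,\ Y\le K,\ z_s\le Kt\}$ has probability at least $\delta_0/2$. On it, $|\xi_s(P_s)|\le Ktc_s$, and so
$$\frac{c_s}{\tilde\ell_s(P_s)}\ge\frac{|X|}{KtY}\ge\frac{\sigma}{2K^2t}.$$
Hence $\min(\sigma,t)\le Ct\,\mathbb E\tilde u_s$, which proves (EC.4).

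**Step 3: conclusion.** Taking expectations in (EC.4) and summing with (EC.3) gives $R_M\le C_1t(1+M)^{-\eta}$, where we may take $C_1\ge1$. Choose $1+M=(C_1t^2)^{1/\eta}$. Then $M\ge2t$ and $R_M\le1/t$.

For all sufficiently large $t$, Proposition 2 gives
$$\operatorname{err}(\beta)\le\frac{1+1/t}{t-\eta^{-1}\log(C_1t^2)-3}\le\beta+C\beta^2\log(1/\beta).$$
Enlarging $C$ covers the remaining $\beta\le1/2$. ∎

## EC.5 Proof of Theorem 3

Constants in this section depend only on $b$. Let $\hat u_s=d_s|\xi_s(P_s)|/\sum_xd_x|\xi_x(P_x)|$. The event in (1) implies $\sum_s\hat u_s\mathbf 1\{\xi_s(P_s)>0\}>1/2$.

We prove that, conditionally on the other rows, each active state satisfies
$$\mathbb E\big[\hat u_s\mathbf 1\{\xi_s(P_s)>0\}\big]\le C\beta\,(\mathbb E\hat u_s)^b.\tag{EC.5}$$
Markov's and Jensen's inequalities then give, with unconditional expectations,
$$\operatorname{err}(\beta)\le2C\beta\sum_s(\mathbb E\hat u_s)^b\le2C\beta S^{1-b}.$$

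By Lemma 1, $\hat u_s=|X|/(|X|+Y)$, where $X=\sum_xa_xG_x$, $Y=\sum_xk_xG_x$, and $k_x>0$. Normalize so that $\mathbb EY=1$, which gives $k_x\le1/b$. Put $\sigma=\|X\|_2$ and recall that $\mathbb P(X>0)=\beta$.

By (EC.2) and Markov's inequality for $Y$, we have $\mathbb E\hat u_s\ge\min(\sigma,1)/C$. Thus (EC.5) is immediate for $\sigma\ge1$. For $\sigma<1$, it suffices to show that $J(1)\le C\beta\sigma^b$, where
$$J(\varepsilon):=\mathbb E\,\frac{X_+}{Y+\varepsilon X_+}.$$

**Step 1: the overshoot.** Tilt the law of $X$ by $e^{\theta X}$, where $\theta=\sqrt b/(2\sigma)$. By (EC.2), $|\theta a_x|\le1/2$. The tilted law is that of $\sum_xa_x(1-\theta a_x)^{-1}G_x$, whose mean and standard deviation are both at most $2\sigma$.

Linear combinations of independent gamma variables are self-decomposable, and self-decomposable laws are unimodal (Yamazato 1978). A mode of a unimodal law lies within $\sqrt3$ standard deviations of its mean (Johnson and Rogers 1951). So the tilted density is nonincreasing beyond $6\sigma$.

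It follows that $\mathbb P(X>6\sigma+\zeta)\le e^{-\theta\zeta}\,\mathbb P(X>6\sigma)\le\beta e^{-\theta\zeta}$ for $\zeta\ge0$. Therefore
$$\mathbb EX_+\le\beta(6\sigma+1/\theta)\le C\beta\sigma .$$

**Step 2: a differential inequality.** Put $F=X_+/(Y+\varepsilon X_+)$. This function is bounded and locally Lipschitz on the open orthant, and each $G_x\partial_xF$ is bounded. Integration by parts gives $\mathbb E[(G_x-\phi_x)F]=\mathbb E[G_x\partial_xF]$. Multiplying by $k_x$ and summing,
$$\mathbb E[(Y-1)F]=\mathbb E\Big[\mathbf 1\{X>0\}\sum_xk_xG_x\frac{a_xY-k_xX}{(Y+\varepsilon X)^2}\Big]\ge-\beta\max_x|a_x|-\frac1b\,\mathbb E\frac{X_+Y}{(Y+\varepsilon X_+)^2}.$$

The last expectation equals $J+\varepsilon J'$, and $\mathbb E[YF]\le\mathbb EX_+$. By Step 1 and (EC.2),
$$J\le C\beta\sigma+(J+\varepsilon J')/b,\qquad\text{so}\qquad\big(\varepsilon^{1-b}J\big)'\ge-C\beta\sigma\,\varepsilon^{-b}.$$
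Integrate from $1$ to $1/\sigma$ and use $J(\varepsilon)\le\beta/\varepsilon$. This gives $J(1)\le\beta\sigma^b+C\beta\sigma^b/(1-b)$, as required. ∎

## EC.6 Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* The constant vector $\beta^{1/b}/(1-\gamma)$ solves the nested Bellman equation, so it equals $V_\beta$. Under $P$, the stationary probability of $s$ is proportional to $1/p_s$. Hence $(1-\gamma)\mu^\top V_P$ tends to the average reward $S/\sum_sp_s^{-1}$ as $\gamma\uparrow1$.

This limit has no atoms, which proves the stated equality. The inequality holds because the event occurs whenever some $U_s<\beta S^{-b}$.

Now let $b=1$. We isolate the largest summand, following the idea of Asmussen and Kroese (2006). Put $X_s=1/U_s$ and $m=(1/\alpha-4)/2$, so that $m\ge0.3/\alpha\ge3$. Define
$$E=\{X_s\le Sm\text{ for all }s\ge2\},\qquad Y=\frac1S\sum_{s\ge2}X_s.$$
Then $\mathbb P(E)\ge1-1/m$.

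Given $X_s\le Sm$, the variable $X_s$ has mean at least $\log(Sm)$ and second moment $Sm$. So, given $E$, the variable $Y$ has mean $y_0\ge(1-1/S)\log(Sm)$ and variance at most $m$. The hypothesis on $\beta$ implies $1/\beta\le2m+y_0$.

The event $E\cap\{X_1>S\max(m,1/\beta-Y)\}$ implies $S^{-1}\sum_sX_s>1/\beta$, and its $S$ symmetric copies are disjoint. With $W=Y-y_0$,
$$\max(m,1/\beta-Y)\le2m-W+(W-m)_+\le2m-W+\frac{W^2}{4m}.$$
By Jensen's inequality, the limiting miscoverage is at least
$$\mathbb P(E)\,\mathbb E\Big[\frac1{\max(m,1/\beta-Y)}\,\Big|\,E\Big]\ge\frac{1-1/m}{2m+1/4}>\frac1{2m+4}=\alpha.\qquad∎$$

*Proof of Corollary 1.*

(a) The lower bound is Proposition 1. For the upper bound, put $x=1/\alpha+\log S\ge10$ and $1/\beta=x+\log x+6$. Then $1/\beta\le ex$, so $1/\beta-\log(S/\beta)-5\ge1/\alpha$ and Theorem 1 applies. In the stated range of $S$, we have $S^{-1}\log(S/\alpha)\le2$ and $\log(1+\alpha\log S)\le1$, which gives the final claim.

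(b) and (c) Theorem 2 gives $1/\operatorname{err}(\beta)\ge1/\beta-C\log(1/\beta)$. This is at least $1/\alpha$ when $1/\beta=1/\alpha+C'\log(1/\alpha)$ with $C'$ large enough. The lower bound in (b) is Proposition 1 with $S=2$. The lower bound in (c) comes from a model with one active state, for which $\operatorname{err}(\beta)=\beta$.

(d) Theorem 3 gives $\beta^*\ge\alpha S^{b-1}/C_b$. Proposition 1 gives
$$\beta^*\le S^b\big(1-(1-\alpha)^{1/S}\big)\le2\alpha S^{b-1}.\qquad∎$$

**State-dependent rewards.** Example 1 rewards transitions, but a small change removes this feature. Let one state of the cycle advance deterministically and earn $1$, and let all other rewards be $0$. Values then increase toward the rewarded state, so $V_\beta$ equals $V_P$ at $p_s\equiv\beta^{1/b}$. The average reward is $1/(1+\sum_sp_s^{-1})$, with the sum over the other states.

Proposition 1 therefore holds for this model with $S-1$ in place of $S$, for $S\ge3$, as do the lower bounds on $1/\beta^*$ in (a) and (d). The logarithmic lower-bound term in (b) is proved only for transition-dependent rewards. All upper bounds on miscoverage hold for both kinds of reward.
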